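# The Computational Limits of Tuning Order-Preserving Conformal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible Prediction Sets (FPS) shrink conformal prediction sets by learning an order-preserving transformation of the class probabilities. Their generalization guarantee contains an optimization error that is left unbounded. We determine how well the transformation can be tuned in the worst case. For every sufficiently large fixed number of classes $K$, it is NP-hard to distinguish data on which some transformation reaches coverage $1-\alpha$ with $O(1)$ labels on average from data on which every transformation needs nearly $(1-\alpha)K$. If the tuner must output an FPS rule and may lose a small amount $\eta\ge0$ of coverage, the best polynomial-time approximation ratio is $\Theta(\min\{K,1/\eta\})$ unless P = NP. For perfectly calibrated classifiers it is $\Theta(\min\{\sqrt K,1/\eta\})$. Top-$k$ prediction attains both rates. We also show that, for large fixed $K$ and unrestricted degree, the time needed to approximately minimize the FPS surrogate is doubly exponential in the coefficient norm, assuming the Exponential Time Hypothesis.

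## 1 Introduction

Conformal prediction guarantees coverage for any non-conformity score, so the score can be chosen to make the sets small. Adaptive Prediction Sets (APS; Romano et al., 2020) accumulate the sorted class probabilities. FPS (Anonymous) first passes each probability through an increasing function, which is tuned by gradient descent on a smooth surrogate of set size.

Theorem 2 of the FPS paper bounds the excess surrogate risk by three terms: an approximation error, an estimation error of order $e^A/\sqrt n$, and an optimization error $\varepsilon_{\rm opt}$. Here $A$ bounds the coefficient norm. The last term enters through an assumption, and the optimization theory establishes only stationarity. It is natural to ask whether a better algorithm could make this term small, or at least find a transformation whose sets are nearly as small as those of the best one.

We show that neither is possible in polynomial time in the worst case, unless P = NP. The reason is that monotonicity restricts the first differences of a function but leaves its second differences free. These can store a solution to a noisy linear system, even when the number of classes is fixed.

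Our contributions are the following. The lower bounds concern tuners that output an FPS rule, and they let the degree of the transformation grow with the input.

- **Hardness of beating a coin flip.** Returning all labels with probability $1-\alpha$, and none otherwise, has size $(1-\alpha)K$. For large fixed $K$, it is NP-hard to find an FPS rule that improves on this by $\epsilon K$, even when a rule of constant size exists (Theorem 2).
- **Optimality of top-$k$.** For large $K$ and small coverage slack $\eta$, top-$k$ has the best polynomial-time ratio up to constants depending on $\alpha$, with or without calibration (Theorems 1–3). When $K$ is part of the input and $0<\eta<1-\alpha$, its ratio $1/\eta$ is exactly optimal (Theorem 4).
- **The cost of a small optimization error.** For large fixed $K$, it is NP-hard to achieve $\varepsilon_{\rm opt}\le(1-\alpha-\epsilon)K/2$, even where the estimation error vanishes. Time doubly exponential in $A$ suffices, and it is necessary under the Exponential Time Hypothesis (Theorem 5).

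## 2 Related work

**Size efficiency.** Thresholding the true class probabilities minimizes average size (Sadinle et al., 2019). Angelopoulos et al. (2021) show that regularized APS can match top-$k$, and Huang et al. (2024) analyze top-$k$ as APS with the probabilities replaced by a constant. Stutz et al. (2022) train classifiers through a smooth size objective. These works do not address the complexity of tuning a score.

**Hardness of prediction sets.** Vovk et al. (2016) note that optimizing a deterministic idealized conformal predictor contains Subset Sum, a problem that admits approximation schemes. De Toni et al. (2024) prove inapproximability for a different objective, the accuracy of a human who uses the set. The closest work is Gao et al. (2025), who prove hardness of properly learning minimum-volume balls in high dimension. With coverage slack, their bound assumes the Small Set Expansion hypothesis. Our size bounds need only P ≠ NP, are tight, and apply already to a fixed finite label space. Sharma (2026) proves hardness of data-driven tuning for other algorithm families.

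**Techniques.** We reduce from noisy linear equations over the integers (Guruswami & Raghavendra, 2009a; O'Donnell et al., 2011). Turning equations into pairs of inequalities, and amplifying by adding equations, are ideas from the hardness of learning halfspaces (Feldman et al., 2009; Guruswami & Raghavendra, 2009b). Lemma 3 adapts approximate linearity testing (Hyers, 1941; Blum et al., 1993; Ergün et al., 2001). Our algorithm uses Maurey's sampling argument (Pisier, 1981).

## 3 Preliminaries

**FPS rules.** An example is a sorted probability vector $s_1\ge\dots\ge s_K$ together with the rank $R$ of the true label. A *rule* is a pair $(f,\tau)$ with $f:[0,1]\to[0,\infty)$ nondecreasing. It draws $u\sim\mathrm{Unif}[0,1]$ and includes rank $k$ when
$$f(s_1)+\dots+f(s_{k-1})+u f(s_k)\le\tau .$$
The included ranks form a prefix. *Coverage* is the probability that $R$ is included, and *size* is the expected number of included ranks. Taking $f\equiv1$ gives randomized top-$k$, of size $\tau$ for $\tau\in[0,K]$.

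The FPS paper searches the class $\mathcal G_{M,A}$ of functions $g_{\mathbf a}(s)=\int_0^s e^{\phi_{\mathbf a}(t)}dt$, where
$$\phi_{\mathbf a}(t)=a_0+\sum_{m=1}^M\big(a_{2m-1}\sin mt+a_{2m}\cos mt\big),\qquad \|\mathbf a\|_1\le A .$$

**Tuning.** A *data set* is a finitely supported distribution of examples with rational entries and weights. It is *calibrated* if $\mathbb P(R=k\mid s)=s_k$. Let OPT be the infimum of the sizes of rules with coverage at least $1-\alpha$. A tuner has *ratio $\rho$ at slack $\eta$* if it always returns a rule with coverage at least $1-\alpha-\eta$ and size at most $\rho\cdot\mathrm{OPT}$. It specifies $f$ by its values on the data.

The tuner sees the whole distribution, so it can simulate any sampling and conformal calibration. Our lower bounds extend to randomized tuners that succeed with probability $2/3$, provided NP ⊄ BPP. The constants $\alpha\in(0,1)$, $\eta$ and $\epsilon$ are rational, and $1/0=\infty$.

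**Surrogate.** For $n$ examples, a temperature $\beta>0$ and the sigmoid $\sigma$, the FPS objective is
$$\mathcal L_n(g)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\sigma\Big(\beta^{-1}\Big\{\hat\tau_g-\sum_{j\le k}g(s_{i,j})\Big\}\Big).$$
As in Algorithm 1 of the FPS paper, $\hat\tau_g$ is the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score, computed with $u=1$, on a second list of $n$ examples.

## 4 Encoding linear functions in probability vectors

**Heads and tails.** A *count vector of weight $h$* is an $x\in\mathbb Z_{\ge0}^d$ with $\sum_i x_i=h$, where $d\ge2$. Fix a *tail* $z_1\ge\dots\ge z_N\ge0$ of total mass $\mu\in(0,1)$ and a spacing $\Delta>0$. Put $H=2h+1$ and define $v$ by $Hv+(d+1)\Delta=1-\mu$.

The probability vector $s(x)$ has $K=H+N$ entries:

- one *anchor* $v+(d+1)\Delta$;
- for each $i$, $x_i$ copies of the pair $v+i\Delta,\ v-i\Delta$;
- the tail.

The first two groups form the *head*. We always arrange $z_1\le v/2$ and $(d+1)\Delta<v/2$, so the head precedes the tail. We say that $z_\ell$ has *depth* $\ell$. The *standard tail* is $z_\ell=(2N-\ell)/(16HN^2)$.

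**Budgets.** The *budget* $b$ of an example is $\tau$ minus the sum of $f$ over its head. Because $h$ is fixed, every rule has a linear budget:
$$b(x)=\langle w,x\rangle,\qquad w_i=\frac{\tau-f(\text{anchor})}{h}-f(v+i\Delta)-f(v-i\Delta).\tag{1}$$
Let $\Phi_f$ linearly interpolate the partial sums $\Phi_f(\ell)=\sum_{j\le\ell}f(z_j)$. It is concave and nondecreasing. Depth $\ell$ is included exactly when $\Phi_f(\ell-1+u)\le b$. The expected number of included tail labels is therefore
$$\kappa(b)=\mathrm{Leb}\{y\in[0,N]:\Phi_f(y)\le b\}.\tag{2}$$
If $b\ge0$, the whole head is included.

Conversely, the trigonometric class realizes every linear budget up to scale.

**Lemma 1 (Realization).** *Let $W\ge1$, $w\in[-W,W]^d$, $1\le\ell\le N$ and $\Delta\le v^2/(1600d^3W)$. Put $M=\lceil100d/\Delta\rceil$ and $A=60v^{-2}\log(1/\Delta)$. There is $g\in\mathcal G_{M,A}$ such that, with $\tau=g(\text{anchor})+2h\,g(v)$,*
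$$b(x)=\Phi_g(\ell)\,\langle w,x\rangle\quad\text{for every count vector }x\text{ of weight }h.$$

This rule always includes the anchor. When $b\le0$, it almost surely includes no tail label. In all our reductions $\Delta$ is a sufficiently small inverse polynomial in the input length. Hence $M$ and $A$ are polynomial, and $A$ is logarithmic when $K$ is fixed.

**Source of hardness.** We use the following theorem of Guruswami & Raghavendra (2009a); see also O'Donnell et al. (2011). For every $\epsilon>0$ there is $q$ such that, given a list of equations $x_i+x_j-x_k=c$ with integers $|c|\le q$, it is NP-hard to distinguish two cases. In the first, an integer assignment with values in $[-q,q]$ satisfies a $1-\epsilon$ fraction of the equations. In the second, no integer assignment satisfies more than an $\epsilon$ fraction. We need a version that tolerates errors.

**Lemma 2 (Approximate equations).** *For every $\epsilon>0$ and integer $B\ge1$ there is $q\ge2$ such that, for equations $x_i+x_j-x_k=c$ with $c\in\{0,\dots,q\}$, it is NP-hard to distinguish:*

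- *Yes: an assignment with values in $[0,q]$ satisfies a $1-\epsilon$ fraction.*
- *No: every real assignment has $|x_i+x_j-x_k-c|\le B$ for at most an $\epsilon$ fraction.*

The next lemma is the main step for fixed $K$. Its weight $h$ does not depend on the error $\xi$, so we can take $\xi=1/K$ and keep the head length independent of $K$.

**Lemma 3 (Sparse gap).** *For every $\delta>0$ there is $h$ such that the following holds for every $\xi>0$, with a constant $W=W(\delta,\xi)$. Given random count vectors $X^-,X^+$ of weight $h$, each uniform on an explicit list, it is NP-hard to distinguish:*

- *Yes: some $w\in[-W,W]^d$ has $\mathbb P(\langle w,X^-\rangle=0)\ge1-\xi$ and $\mathbb P(\langle w,X^+\rangle=1)\ge1-\xi$.*
- *No: $\mathbb P(\langle w,X^+\rangle\ge t)\le\mathbb P(\langle w,X^-\rangle\ge t)+\delta$ for all $w\in\mathbb R^d$ and $t\in\mathbb R$.*

## 5 Theoretical results

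We first record an elementary guarantee for top-$k$, then show that it cannot be improved, and finally turn to the surrogate. All proofs are in Appendix A.

**Theorem 1 (Top-$k$).** *The smallest randomized top-$k$ rule with coverage at least $1-\alpha-\eta$ has ratio at most $\min\{K/(1-\alpha),\,1/\eta\}$. On calibrated data its ratio is also at most $2\sqrt{K/(\alpha(1-\alpha))}$.*

**Theorem 2 (Fixed number of classes).** *For all $\alpha,\epsilon\in(0,1)$ there is $C$ such that, for all fixed $K\ge C$ and $0\le\eta\le1/C$, it is NP-hard to distinguish:*

- *Yes: some rule has coverage at least $1-\alpha$ and size at most $C\max\{1,\eta K\}$.*
- *No: every rule with coverage at least $1-\alpha-\eta$ has size at least $(1-\alpha-\epsilon)K$.*

Hardness persists when the predicted probabilities are exactly right.

**Theorem 3 (Calibrated classifiers).** *For every $\alpha$ there is $C$ such that, for all fixed $K\ge C$ and $0\le\eta\le1/C$, it is NP-hard to distinguish, on calibrated data:*

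- *Yes: some rule has coverage at least $1-\alpha$ and size at most $C$.*
- *No: every rule with coverage at least $1-\alpha-\eta$ has size at least $\frac1{32}\min\{\sqrt K,1/\eta\}$.*

Together, Theorems 1–3 give the ratios $\Theta(\min\{K,1/\eta\})$ and $\Theta(\min\{\sqrt K,1/\eta\})$, with constants depending only on $\alpha$. When $K$ may grow, the constant in the first is exact.

**Theorem 4 (Exact threshold).** *Fix $0<\eta<1-\alpha$ and let $K$ be part of the input. Unless P = NP, no polynomial-time tuner has a constant ratio below $1/\eta$ at slack $\eta$.*

In Theorems 2–4 the good rule comes from Lemma 1, so it lies in the trigonometric class. The lower bounds nevertheless let the tuner return any nondecreasing function.

For the last result, let $|I|$ be the input length, with $M$ written in unary. The Exponential Time Hypothesis (ETH; Impagliazzo & Paturi, 2001) implies that 3SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm.

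**Theorem 5 (Optimization error).** *Fix $\alpha$, $\beta$ and $0<\epsilon<1-\alpha$. Consider the problem of finding $g\in\mathcal G_{M,A}$ with $\mathcal L_n(g)\le\min_{\mathcal G_{M,A}}\mathcal L_n+\varepsilon_{\rm opt}$, given the data, $M$ and $A\ge1$.*

*(a) Error $\varepsilon_{\rm opt}=\epsilon$ is achievable in time $(4M+3)^J\,\mathrm{poly}(|I|,J)$, where $J=\lceil(K^2Ae^A/(\beta\epsilon))^2\rceil$.*

*(b) For every sufficiently large fixed $K$ and every $\zeta>0$, achieving $\varepsilon_{\rm opt}=(1-\alpha-\epsilon)K/2$ is NP-hard, even when $M\le n^\zeta$ and $e^A\le n^\zeta$.*

*(c) For such $K$, under ETH, there is $c>0$ such that the error in (b) is not achievable in time $|I|^{O(e^{cA})}$.*

For fixed $K$ the complexity is thus $|I|^{e^{\Theta(A)}}$ under ETH. For $\zeta<1/2$, part (b) applies where the estimation error $e^A/\sqrt n$ tends to zero. Its constant is optimal up to the factor $1-\alpha$, because the data-independent choice $\mathbf a=(-A,0,\dots,0)$ has loss tending to $K/2$ as $A\to\infty$.

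## 6 Conclusion and future work

Unless P = NP, efficient tuning of an FPS transformation cannot improve the order of the worst-case guarantee of top-$k$. The optimization error in the FPS bound also cannot be made small in time polynomial in $n$, $M$ and $e^A$.

These are worst-case statements, and they do not conflict with the reported gains at degrees $M\le10$. They concern FPS applied to APS, and we have not treated the variant with a rank penalty. They also depend on the form of the output: on calibrated data, thresholding the probabilities is both optimal and efficient. It remains open to find the smallest $K$ for which tuning is hard, and to identify natural distributional conditions under which it is easy.

## References

A. Angelopoulos, S. Bates, M. Jordan, J. Malik. Uncertainty sets for image classifiers using conformal prediction. *ICLR*, 2021.

Anonymous. Efficient conformal prediction with order-preserving predictions for classifiers. Manuscript under review.

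M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

G. De Toni et al. Towards human-AI complementarity with prediction sets. arXiv:2405.17544, 2024.

F. Ergün, S. R. Kumar, R. Rubinfeld. Checking approximate computations of polynomials and functional equations. *SIAM J. Comput.*, 2001.

V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.

C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

V. Guruswami, P. Raghavendra. Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers. *ACM Trans. Comput. Theory*, 2009a.

V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009b.

J. Huang et al. Conformal prediction for deep classifier via label ranking. *ICML*, 2024.

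D. Hyers. On the stability of the linear functional equation. *PNAS*, 1941.

R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.

C. Miranda. Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.*, 1940.

R. O'Donnell, Y. Wu, Y. Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. *CCC*, 2011.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.

Y. Romano, M. Sesia, E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

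D. Stutz, K. Dvijotham, A. T. Cemgil, A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

V. Vovk et al. Criteria of efficiency for conformal prediction. arXiv:1603.04416, 2016.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Step 1 (Basis).** For $-d<j\le d$, let $I_j=[v+(j-1)\Delta,\,v+j\Delta]$. Let $\Lambda_j$ be the symmetric tent of height one on $I_j$, zero elsewhere, extended $2\pi$-periodically. When centered at zero, this tent has nonnegative cosine coefficients summing to one, and the coefficient at frequency $m\ge1$ is at most $8/(\pi\Delta m^2)$.

The degree-$M$ Fourier truncation $\psi_j$ of $\Lambda_j$ therefore has coefficient norm at most $\sqrt2$, and
$$\sum_j\|\psi_j-\Lambda_j\|_\infty\le\frac{6d}{\Delta M}\le\frac1{16}.$$
Put $\rho=1/(10d)$ and $\lambda=20v^{-2}\log(1/\Delta)$. For $t\in[-\rho,\rho]^{2d}$ define
$$\phi_t(s)=\lambda(\cos(s-v)-1)+\sum_jt_j\psi_j(s),\qquad g_t(s)=\int_0^se^{\phi_t}.$$
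The coefficient norm is at most $(1+\sqrt2)\lambda+1\le3\lambda=A$.

**Step 2 (Estimates).** On $[0,v/2]$ we have $1-\cos(s-v)\ge v^2/10$. Hence $g_t'\le2\Delta^2$ there, and $\Phi_{g_t}(\ell)\le2\Delta^2$.

On each $I_j$, the cosine term has absolute value at most $\lambda d^2\Delta^2/2\le10v^{-2}d^2\Delta\le\rho/16$. So $|\phi_t|\le9\rho/8$ there, and $|e^{\phi_t}-1-\phi_t|\le\phi_t^2\le\rho/8$. It follows that the average of $e^{\phi_t}-1$ over $I_j$ is within $\rho/4$ of $t_j/2$.

**Step 3 (Exact interpolation).** Set $\omega_j=-w_j$ for $j\ge1$ and $\omega_j=0$ for $j\le0$. Define the continuous functions
$$F_j(t)=\frac1\Delta\int_{I_j}(e^{\phi_t}-1)-\frac{\omega_j-\omega_{j-1}}{\Delta}\,\Phi_{g_t}(\ell).$$
The last term has absolute value at most $4W\Delta\le\rho/16$. Thus $F_j>0$ on the face $t_j=\rho$ and $F_j<0$ on the face $t_j=-\rho$. By the Poincaré–Miranda theorem (Miranda, 1940), continuous functions with these signs have a common zero in the cube.

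At that zero, $g=g_t$ satisfies
$$g(v+j\Delta)=g(v)+j\Delta+\omega_j\Phi_g(\ell)\qquad(|j|\le d).$$
Pair $i$ contributes $2g(v)-w_i\Phi_g(\ell)$ to the head sum, which proves the claim. ∎

### A.2 Proof of Lemma 2

Apply the cited theorem with error $\epsilon(2B+5)^{-3}$. Suppose a real assignment has residual at most $B$ on more than an $\epsilon$ fraction of the equations. After rounding the assignment to the nearest integers, these residuals are integers of absolute value at most $B+2$.

Add to each variable an independent uniform integer in $[-B-2,B+2]$. Every equation contains a variable with net coefficient $\pm1$, even if indices repeat. With probability at least $(2B+5)^{-3}$, that variable cancels the residual and the other variables of the equation do not move. So some integer assignment satisfies more than an $\epsilon(2B+5)^{-3}$ fraction, which is impossible in the second case of the theorem.

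Finally, shifting every variable by $q$ shifts every constant by $q$. Rename $2q$ as $q$. ∎

### A.3 Proof of Lemma 3

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose each of $m$ independent real random variables lies in every closed unit interval with probability at most $1-c$. Then their sum lies in every closed unit interval with probability at most $C_0/\sqrt{cm}$, where $C_0$ is absolute.

Choose $m$ with $C_0\sqrt{84/m}\le\delta$, and let $h=13m+1$.

**Step 1 (Construction).** Apply Lemma 2 with $B=18$ and error $\min\{\xi/m,1/3\}$. Introduce new variables $\bar x_k$, and replace each equation by the two equations $x_i+x_j+\bar x_k=c$ and $x_k+\bar x_k=0$.

Put $T=28q$. The coordinates of our count vectors are the variables, marks $[t]$ for integers $|t|\le2T$, and two symbols $\circ$ and $\bullet$. Let $R_c$ be the random multiset $\{[t],[t'],[c-t-t']\}$, with $t,t'$ independent and uniform on $\{1,\dots,T\}$. A *block* has one of three equally likely types, and is padded with $\circ$ to weight 13:

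1. $R_0$;
2. the variables of a random new equation, together with $R_c$, where $c$ is its constant;
3. $R_1$ together with ten copies of $\bullet$.

Let $X$ be the sum of $m$ independent blocks. Add one $\circ$ to obtain $X^-$, or one $\bullet$ to obtain $X^+$. Both are uniform on lists of polynomial length, with repetitions.

**Step 2 (Yes case).** Set $\bar x_k=-x_k$, and give each variable weight ten times its value. Set $w_{[t]}=-10t$, $w_\circ=0$ and $w_\bullet=1$. Every block has value zero unless it uses a violated equation. A union bound over the $m$ blocks gives the claim, with $W=20T$.

**Step 3 (No case: reduction to one block).** If $w_\bullet\le w_\circ$, there is nothing to prove. Otherwise, since all vectors have the same weight, we may shift and rescale $w$ so that $w_\circ=0$ and $w_\bullet=1$. The difference to be bounded is then $\mathbb P(t-1\le\langle w,X\rangle<t)$. By Kolmogorov–Rogozin, it suffices to show that the value of one block lies in any closed unit interval with probability at most $1-1/84$.

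Suppose this fails for $[\vartheta,\vartheta+1]$. Then each block type lands in this interval with probability at least $1-\gamma$, where $\gamma=1/28$.

**Step 4 (The marks are nearly linear).** Let $V_c(t,t')$ be the value of $R_c$, and let $D_c(t)=w_{[t]}-w_{[t-c]}$. For $0\le c\le q$,
$$V_c(t,t')=V_0(t-c,t')+D_c(t)=V_0(t,t'-c)+D_c(t').\tag{3}$$
Shifting $t$ or $t'$ by $c$ changes probabilities by at most $q/T=\gamma$. So $|D_c(t)-D_c(t')|\le1$ with probability at least $1-4\gamma$. Fixing a suitable $t'$ gives a number $G(c)$ with
$$\mathbb P(|D_c(t)-G(c)|\le1)\ge1-4\gamma .$$
Since $D_{c+c'}(t)=D_c(t)+D_{c'}(t-c)$ and $13\gamma<1$, we obtain
$$|G(c+c')-G(c)-G(c')|\le3\qquad(c,c'\ge0,\ c+c'\le q).$$

Let $\theta=G(q)/q$ and $E(c)=G(c)-\theta c$. Then $E$ satisfies the same inequality, and $E(q)=0$. Let $c$ maximize $|E|$. If $2c\le q$, then $|2E(c)-E(2c)|\le3$. Otherwise, the decompositions $q=c+(q-c)$ and $c=(q-c)+(2c-q)$ give $|2E(c)-E(2c-q)|\le6$. In both cases $\max|E|\le6$. By (3), for every $0\le c\le q$,
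$$\mathbb P(|V_c-\vartheta-\theta c|\le8)\ge1-6\gamma.\tag{4}$$

**Step 5 (Decoding).** Combining (4) with type 3 gives $\vartheta+\theta-8+10\le\vartheta+1$, so $\theta\le-1$.

Combining (4) with type 2 shows that, for at least a $1-7\gamma=3/4$ fraction of the new equations, the weights of the variables sum to within 9 of $|\theta|c$. The assignment $w/|\theta|$ has residual at most 9 on these equations. It therefore has residual at most 18 on at least half of the original equations. This contradicts the No case of Lemma 2. ∎

### A.4 Proof of Theorem 1

Take a rule with coverage at least $1-\alpha$ and size $L$. Then $L\ge1-\alpha$, which gives the ratio $K/(1-\alpha)$.

Because its sets are prefixes, Markov's inequality gives $\mathbb P(R\text{ is included},\,R>k)\le L/(k+1)$. Hence, for any $\eta'>0$, top-$k$ with $k=\min\{K,\lfloor L/\eta'\rfloor\}$ has miscoverage at most $\alpha+\eta'$. Taking $\eta'=\eta$ gives the ratio $1/\eta$.

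On calibrated data, the coverage of randomized top-$k$ is concave in $\tau\in[0,K]$. With $p=\eta'/(\alpha+\eta')$, the threshold $\tau=(1-p)k+pK$ therefore has miscoverage at most $\alpha$. Choosing $\eta'=\sqrt{\alpha L/K}$ gives
$$\tau\le\frac L{\eta'}+\frac{K\eta'}\alpha=2\sqrt{KL/\alpha}\le2L\sqrt{\frac K{\alpha(1-\alpha)}}.\qquad∎$$

### A.5 Proof of Theorem 2

**Step 1 (Construction).** Apply Lemma 3 with $\delta=\epsilon/3$ and $\xi=1/K$. Then $H$ depends only on $\epsilon$. Use the standard tail with $N=K-H$. Choose $\Delta$ to satisfy Lemma 1 and $2h(d+1)\Delta<z_N$.

The *blocker* is the probability vector consisting of $H$ copies of the anchor, followed by $z_1,\dots,z_{N-1}$ and $z_N-2h(d+1)\Delta$. Its first $K-1$ entries dominate those of every $s(x)$.

Put $\theta=\max\{\eta,1/K\}$ and $p=3\theta/\delta$. For large $C$, the following weights are positive and define the data set.

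| Vector | True label | Weight |
|---|---|---|
| $s(X^-)$ | anchor | $1-\alpha-p+2\theta$ |
| $s(X^+)$ | depth $N$ | $p$ |
| blocker | depth $N-1$ | $\alpha-2\theta$ |

No true label is tied with another label.

**Step 2 (Yes case).** Apply Lemma 1 with $\ell=N$. The rule covers the first row and a $1-1/K$ fraction of the second, even with $u=1$. Its coverage is at least $1-\alpha+\theta$.

The blocker has negative budget, and a $1-1/K$ fraction of the first row has budget zero. The size is therefore at most $H+pK+1\le(H+1+9/\epsilon)\,\theta K$.

**Step 3 (No case).** Take any rule with coverage at least $1-\alpha-\eta$. If it covers the blocker with positive probability, then by monotonicity every example receives at least $K-2$ labels.

Otherwise, it must cover at least a $1-3\theta/p=1-\delta$ fraction of the second row. Thus $b(X^+)\ge\Phi_f(N-1)$ with probability at least $1-\delta$. By (1) and Lemma 3, $b(X^-)\ge\Phi_f(N-1)$ with probability at least $1-2\delta$. The first two rows have total weight at least $1-\alpha$, so the size is at least $(1-\alpha)(1-2\delta)(K-1)$.

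For $K\ge3/\epsilon$, both bounds are at least $(1-\alpha-\epsilon)K$. ∎

### A.6 Proof of Theorem 3

**Step 1 (Construction).** Apply Lemma 3 with $\delta=1/4$ and $\xi=1/K$, and put
$$N=K-H,\qquad D=\lfloor\min\{\sqrt N,1/\eta\}\rfloor,\qquad p=\frac{32}{\alpha D},\qquad\mu=\frac{\alpha-2/K}{1-p}.$$
With probability $1-p$, use $s(X^-)$ with $N$ tail entries equal to $\mu/N$. With probability $p$, use $s(X^+)$ with $D$ tail entries equal to $\mu/D$, followed by zeros. Draw the label from the vector, so that the data are calibrated.

Both tails have mass $\mu$, so the same budget function (1) applies to both. For large $C$ we have $p\le1/2$, $\alpha/2\le\mu\le(1+\alpha)/2$, $\mu/D\le v/2$ and $D\ge\frac12\min\{\sqrt K,1/\eta\}$.

**Step 2 (Yes case).** Apply Lemma 1 to $(1-1/K)w$, using the second tail and $\ell=D$. Outside a set of examples of weight at most $1/K$, the whole head is included, $s(X^-)$ receives no tail labels, and $s(X^+)$ receives $(1-1/K)D$ tail labels in expectation.

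The miscoverage is at most $1/K+(1-p)\mu+p\mu/K\le\alpha$. The size is at most $H+1+32/\alpha$.

**Step 3 (No case).** Take a rule with size $S$ and miscoverage at most $\alpha+\eta$. Let $t=(D/2)f(\mu/D)$.

Suppose first that $\mathbb P(b(X^-)\ge t)\ge1/4$. Since $f(\mu/N)\le f(\mu/D)$, equation (2) gives these examples at least $D/2$ tail labels in expectation. So $S\ge D/16$.

Otherwise Lemma 3 gives $\mathbb P(b(X^+)<t)\ge1/2$. These examples receive at most $D/2$ tail labels in expectation, and so miss mass at least $\mu/2$. Each tail label of $s(X^-)$ covers mass at most $1/N$. Hence
$$\alpha+\eta\ \ge\ (1-p)\mu-\frac SN+\frac{p\mu}4\ \ge\ \alpha-\frac2K-\frac SN+\frac4D .$$
Since $\eta+2/K\le3/D$, we get $S\ge N/D\ge D$. ∎

### A.7 Proof of Theorem 4

**Step 1 (Construction).** Fix a rational $p\in(\eta,1-\alpha)$ and an integer $B\ge2+1/(p-\eta)$. Apply Lemma 2 with this $B$ and error $B^{-2}$. Let $\nu$ be the number of variables.

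Represent $y\in\{-q,\dots,q\}^{\nu+1}$ by the count vector $(q+y_i,\,q-y_i)_{i=0}^\nu$, which has weight $2q(\nu+1)$. By (1), every budget has the form $b_0+\langle\omega,y\rangle$. To an equation $e$, associate $y_e=\mathbf e_i+\mathbf e_j-\mathbf e_k-c\,\mathbf e_0$, where the $\mathbf e_i$ are unit vectors.

Put $r=BH$, and use the standard tail with $N=Br$. In the table, the equation and the sign are uniform.

| Vector $y$ | True label | Weight |
|---|---|---|
| $\pm y_e$ | anchor | $1-\alpha-p$ |
| $\pm y_e$ | depth $N$ | $\alpha$ |
| $\mathbf e_0$ | depth $r+1$ | $p$ |

**Step 2 (Yes case).** Let $x$ be the good assignment, and put $\omega=(1,x)$. Apply Lemma 1 to the weights $(\omega_i/2,-\omega_i/2)_i$ with $\ell=r+1$. The budget is $\Phi_g(r+1)\langle\omega,y\rangle$. The first and third rows are covered, and satisfied equations have budget zero. The size is at most
$$H+p(r+1)+B^{-2}N\le(p+3/B)\,r.$$

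**Step 3 (No case).** Take a rule with coverage at least $1-\alpha-\eta$. If it covers the third row with probability zero, it must cover mass $p-\eta$ of the second. Its size is then at least $(p-\eta)N\ge r$.

Otherwise $b_0+\omega_0\ge\Phi_f(r)$, and the third row receives at least $r$ labels. Let $\delta=\max\{\omega_0,0\}$. For at least a $1-B^{-2}$ fraction of the equations, $S=|\langle\omega,y_e\rangle|$ is at least $B\delta$. This is trivial if $\delta=0$, and otherwise follows from Lemma 2 applied to $\omega/\omega_0$.

For such an equation, the two signs have budgets at least $\Phi_f(r)+S-\delta$ and $\Phi_f(r)-S-\delta$. Let $\lambda=f(z_{r+1})$. If $\lambda=0$, the first sign receives all $N\ge2r$ tail labels.

If $\lambda>0$, concavity gives $\Phi_f(y)\le\Phi_f(r)+\lambda(y-r)$ on $[0,N]$. Put $t=(S+\delta)/\lambda$, and note that $(S-\delta)/\lambda\ge\frac{B-1}{B+1}t$. By (2), the two signs together receive at least
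$$\min\Big\{N,\ r+\tfrac{B-1}{B+1}t\Big\}+(r-t)_+\ \ge\ \frac{2rB}{B+1}$$
tail labels in expectation.

The size is therefore at least $(1-B^{-2})\,rB/(B+1)=(1-1/B)\,r$. The gap $(1-1/B)/(p+3/B)$ approaches $1/\eta$ as $B\to\infty$ and $p\downarrow\eta$. ∎

### A.8 Proof of Theorem 5

**Step 1 (Algorithm).** Changing $g$ by at most $\delta$ in supremum norm changes every partial sum, and hence $\hat\tau_g$, by at most $K\delta$. Since $\sigma$ is $1/4$-Lipschitz, $\mathcal L_n$ is $K^2/(2\beta)$-Lipschitz. In particular, quadrature evaluates it to any fixed accuracy in time $\mathrm{poly}(|I|,e^A)$.

If $\|\mathbf a\|_1\le A$, then $\phi_{\mathbf a}$ is a convex combination of $4M+3$ functions: zero, and $\pm A$ times each basis function. The average of $J$ independent draws from this combination has expected squared $L^2[0,1]$ error at most $A^2/J$. So some such average $\phi_{\mathbf a'}$ satisfies $\|\mathbf a'\|_1\le A$ and
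$$\|g_{\mathbf a}-g_{\mathbf a'}\|_\infty\le Ae^A/\sqrt J.$$
Its loss is within $\epsilon/2$ of that of $g_{\mathbf a}$. Evaluating all $(4M+3)^J$ averages to accuracy $\epsilon/4$ and returning the best proves (a).

**Step 2 (Hardness).** Use the construction of A.5 with $\eta=0$ and with $\epsilon/2$ in place of $\epsilon$. Let both lists consist of $n\ge2K$ examples with exactly the stated frequencies.

In the No case, every rule $(g,\hat\tau_g)$ has coverage at least $1-\alpha$, and hence size at least $(1-\alpha-\epsilon/2)K$. Setting $u=1$ removes at most one label. Each remaining label contributes at least $1/2$ to the surrogate. Thus, for every $g$,
$$\mathcal L_n(g)\ge\tfrac12\big((1-\alpha-\epsilon/2)K-1\big).$$

In the Yes case, the rule $(g,\tau)$ of A.5 covers at least $n(1-\alpha)+2$ examples with $u=1$, so $\hat\tau_g\le\tau$. Its coefficient norm is at most $A_0=O(\log|I|)$, and $g(z_1)\ge e^{-A_0}z_1$. Increasing $a_0$ by $A_0+O(1)$ rescales $g$, and we rescale $\tau$ with it, so that $g(z_1)\ge\beta\log K$. The coefficient norm is now at most $A=2A_0+O(1)$.

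On examples with nonpositive budget, each tail term is now at most $1/K$. The other examples have weight at most $p+1/K$. Therefore
$$\mathcal L_n(g)\le H+2+pK=H+2+18/\epsilon .$$
For large $K$, the two cases differ by more than $(1-\alpha-\epsilon)K/2+1$. Evaluating the loss of an optimizer's output then distinguishes them. Repeating all examples polynomially many times ensures $M,e^A\le n^\zeta$ and affects neither bound. This proves (b).

**Step 3 (Running time).** The composed reduction maps a 3SAT instance on $\nu$ variables to an input with $|I|=\nu^{O(1)}$ and $A\le C_1\log\nu$, for a constant $C_1$. With $c=1/(2C_1)$, time $|I|^{O(e^{cA})}$ is $2^{O(\sqrt\nu\log\nu)}$. This contradicts ETH and proves (c). ∎
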